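\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Bbar}{\overline{\mathcal B}}
\newcommand{\Scal}{\mathcal S}
\newcommand{\NormOne}[1]{\lVert #1\rVert_1}
\newcommand{\NormTwo}[1]{\lVert #1\rVert_2}

\title{A short convergence proof for basis pursuit\\
by inconsistent alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
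Basis pursuit asks for a point of least $\ell_1$-norm in an affine subspace of
$\RR^n$. The BP-MAP method of Behling, Bello-Cruz, Santos and Silva solves it by
alternating projections between the subspace and a growing $\ell_1$-ball. Those
authors proved that the radii converge linearly, and that the iterates do so
when the solution is unique, with rate $1-\omega/\sqrt n$, where
$\omega\in(0,1]$ comes from Hoffman's lemma. We give a simpler proof, made of
one chain of norm inequalities and a check at the vertices of finitely many
polytopes. It does not invoke Hoffman's lemma, and it gives the better rate
$1-1/\sqrt n$, which is sharp. A second use of the vertex argument shows that
the iterates converge at this rate without the uniqueness assumption, which
settles a conjecture of the same authors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\RR^{m\times n}$ have full row rank and let $b\in\RR^m$. A standard way
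to reconstruct a sparse signal from the measurements $Ax=b$ is to solve the
\emph{Basis Pursuit Problem}~\cite{CDS}
\begin{equation}\label{BP}
  \min\ \NormOne{x}\qquad\text{s.t.}\qquad Ax=b. \tag{BP}
\end{equation}
Write $\Mcal\coloneqq\{x\in\RR^n\mid Ax=b\}$ and
$\Bcal_1(0,r)\coloneqq\{z\in\RR^n\mid\NormOne{z}\le r\}$. Let $\bar r$ be the
optimal value and $\Bbar\coloneqq\Bcal_1(0,\bar r)$. The solution set
$\Scal=\Mcal\cap\Bbar$ is nonempty, compact and convex. Distances are Euclidean,
and $P_W$ is the Euclidean projection onto a closed convex set $W$.

Behling, Bello-Cruz, Santos and Silva~\cite{BBSS} approach $\bar r$ from below.
They measure the distance between the current ball and $\Mcal$ with the
\emph{Method of Alternating Projections} (MAP) and add it to the radius.
Algorithm~\ref{alg} states their method.

\begin{algorithm}[H]
\caption{BP-MAP~\cite{BBSS}}\label{alg}
\begin{algorithmic}[1]
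\Require $r_0\coloneqq0$, $z^0\coloneqq0$, $\Bcal^0\coloneqq\{0\}$
\For{$k=0,1,2,\ldots$}
  \State $x^k\coloneqq P_\Mcal(z^k)$ and $d^k\coloneqq z^k-x^k$
  \State $r_{k+1}\coloneqq r_k+\NormTwo{d^k}$ and
         $\Bcal^{k+1}\coloneqq\Bcal_1(0,r_{k+1})$
  \State $z^{k+1}\coloneqq\lim_{j\to\infty}(P_{\Bcal^{k+1}}P_\Mcal)^j(z^k)$
         \label{step:MAP}
\EndFor
\end{algorithmic}
\end{algorithm}

Their main result is spread over \cite[Thms.~3.3, 3.6 and~3.7]{BBSS}. It involves
a constant $\omega\in(0,1]$, supplied by Hoffman's lemma~\cite{Hoffman}, such that
\begin{equation}\label{eq:EB}
  \omega\dist(z,\Scal)\le\dist(z,\Mcal)\qquad\text{for all }z\in\Bbar.
\end{equation}
With $\rho\coloneqq1-\omega/\sqrt n$, it says that
\begin{itemize}
\item[(a)] $(z^k)_{k\in\NN}$ and $(x^k)_{k\in\NN}$ are bounded and cluster only
  at points of $\Scal$;
\item[(b)] $0\le\bar r-r_{k+1}\le\rho(\bar r-r_k)$ and
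  $\NormTwo{d^k}\le\bar r\rho^k$ for all $k\ge0$;
\item[(c)] if $\Scal=\{x^*\}$, then $\NormTwo{z^k-x^*}$ and $\NormTwo{x^k-x^*}$
  are at most $(\bar r/\omega)\rho^k$ for all $k\ge0$.
\end{itemize}
The only proof we know of is the original one, which has two stages. The
qualitative stage identifies the limit of the radii by a continuity argument,
shows that $z^k$ lies on the boundary of $\Bcal^k$, deduces that the
$\ell_1$-norms of the iterates converge, and passes to subsequences. The
quantitative stage compares $z^k$ with its projection onto $\Scal$, and so needs
\eqref{eq:EB} even to estimate the radii.

In this paper we compare $z^k$ with $x^k$ instead. Since $x^k$ is feasible,
$\NormOne{x^k}\ge\bar r$, and therefore $\NormOne{d^k}\ge\bar r-r_k$. This gives
(b) with no error bound, and with $\rho$ replaced by
\[
  q\coloneqq1-\frac1{\sqrt n}\le\rho .
\]
All four steps of the qualitative stage become unnecessary. The bound
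\eqref{eq:EB} is needed only to pass from $d^k$ to the iterates, and we prove it
in a few lines. That proof also yields convergence when $\Scal$ is not a
singleton, as conjectured in \cite[Sec.~3]{BBSS}.

Several ingredients are known. From \cite{BBSS} we keep the rescaling of a
solution that shows $r_k\le\bar r$, and the use of \eqref{eq:EB} to bound the
iterates. Raising a lower estimate of the optimal value by a residual goes back
at least to Morrison~\cite{Morrison}, and van den Berg and
Friedlander~\cite{BF} treat \eqref{BP} as root finding in the radius. For
level-set methods it is standard that a two-sided comparison of the residual
with the optimality gap gives a linear rate; see Lin, Soheili, Ma and
Nadarajah~\cite[Sec.~2]{LSMN}. Our observation amounts to saying that the
analogue of their condition measure is here at least $1/\sqrt n$. Finally,
Lemma~\ref{lem:vertex} is a form of Hoffman's bound for polytopes, and its proof
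adapts the folklore vertex argument for the sharpness of minima of a linear
function on a polytope. We claim no novelty for that lemma.

Section~\ref{sec:facts} recalls why the algorithm is well defined.
Section~\ref{sec:convergence} proves (a)--(c) with rate $q$, then removes the
uniqueness assumption and shows that $q$ is sharp. Section~\ref{sec:concluding}
comments on the scope of the argument.

\section{Well-definedness of Algorithm~\ref{alg}}\label{sec:facts}

As in \cite{BBSS}, the limit in Step~\ref{step:MAP} exists by a classical theorem.

\begin{proposition}[Cheney and Goldstein~\cite{CG}]\label{prop:MAP}
Let $W,Y\subset\RR^n$ be nonempty, closed and convex, with $W$ compact. The fixed
points of $P_WP_Y$ are exactly the points $w\in W$ with
$\dist(w,Y)=\dist(W,Y)$. For every $z\in\RR^n$, the sequence $(P_WP_Y)^j(z)$
converges to one of them.
\end{proposition}

Taking $W=\Bcal^{k+1}$ and $Y=\Mcal$, and recalling that $\Bcal^0=\{z^0\}$, we see
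that the algorithm is well defined and that
\begin{equation}\label{eq:BAP}
  z^k\in\Bcal^k,\qquad
  \NormTwo{d^k}=\dist(z^k,\Mcal)=\dist(\Bcal^k,\Mcal)
  \qquad\text{for all }k\ge0.
\end{equation}
The proof of (a)--(c) uses nothing else about MAP. Its other tools are the
inequalities $\NormTwo{\cdot}\le\NormOne{\cdot}\le\sqrt n\,\NormTwo{\cdot}$ and
three textbook facts: projections onto closed convex sets are nonexpansive, the
distance to a convex set is a convex function, and a polytope (a bounded
polyhedron) is the convex hull of its finitely many vertices.

\section{Convergence analysis}\label{sec:convergence}

If $b=0$, then $\Bbar=\Scal=\{0\}$, all iterates vanish, and there is nothing to
prove. We therefore assume $b\ne0$, so that $\bar r>0$, and we fix a solution
$\bar x\in\Scal$. We begin with the radii.

\begin{theorem}[Linear convergence of the radii and displacements]
\label{thm:radii}
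For all $k\ge0$,
\begin{itemize}
\item[\rm(i)] $0\le\bar r-r_{k+1}\le q(\bar r-r_k)$ and
  $\NormTwo{d^k}\le\bar r-r_k\le\bar rq^k$;
\item[\rm(ii)] $\NormTwo{d^{k+1}}\le q\NormTwo{d^k}$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $r_k\le\bar r$, as is the case for $k=0$. We have
$(r_k/\bar r)\bar x\in\Bcal^k$ and $\bar x\in\Mcal$, while
$\NormOne{x^k}\ge\bar r$ and $\NormOne{z^k}\le r_k$. Hence, by \eqref{eq:BAP},
\begin{equation}\label{eq:chain}
  \NormTwo{d^k}
  \le\Bigl\lVert\bar x-\frac{r_k}{\bar r}\bar x\Bigr\rVert_1
  =\bar r-r_k
  \le\NormOne{x^k}-\NormOne{z^k}
  \le\NormOne{d^k}
  \le\sqrt n\,\NormTwo{d^k}.
\end{equation}
Thus $\bar r-r_{k+1}=(\bar r-r_k)-\NormTwo{d^k}$ lies between $0$ and
$q(\bar r-r_k)$, and (i) follows by induction.

By (i), $qr_k+(1-q)\bar r\le r_{k+1}$, so $qz^k+(1-q)\bar x\in\Bcal^{k+1}$. This
point differs from $qx^k+(1-q)\bar x\in\Mcal$ by $qd^k$, so \eqref{eq:BAP}
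gives (ii).
\end{proof}

The next lemma takes the place of Hoffman's.

\begin{lemma}\label{lem:vertex}
Let $Q\subset\RR^N$ be a polytope, $F\colon\RR^N\to\RR^n$ an affine map, and
$g\colon Q\to\RR$ a convex function that vanishes at every zero of $F$ in $Q$.
Then there is $\kappa\ge1$ such that $g(u)\le\kappa\NormTwo{F(u)}$ for all
$u\in Q$.
\end{lemma}

\begin{proof}
The polytopes
$Q_\sigma\coloneqq\{u\in Q\mid\sigma_iF_i(u)\ge0\text{ for all }i\}$, with
$\sigma\in\{-1,1\}^n$, cover $Q$. They have finitely many vertices in total, and
at each vertex $F\neq0$ or $g=0$. So, for some $c\ge1$, the function
$g-c\NormOne{F}$ is nonpositive at all these vertices. On $Q_\sigma$ this
function equals $g-c\sum_i\sigma_iF_i$, which is convex, so it is nonpositive on
all of $Q_\sigma$. Take $\kappa=c\sqrt n$.
\end{proof}

\begin{theorem}[Linear convergence to the solution set]\label{thm:main}
There is $\omega\in(0,1]$ satisfying \eqref{eq:EB}. For every such $\omega$ and
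all $k\ge0$,
\begin{equation}\label{eq:main}
  \dist(x^k,\Scal)\le\dist(z^k,\Scal)\le\frac{\bar r}{\omega}\,q^k .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:vertex} with $Q=\Bbar$, $F(z)=z-P_\Mcal(z)$ and
$g=\dist(\cdot,\Scal)$ gives \eqref{eq:EB} with $\omega=1/\kappa$. The first
inequality in \eqref{eq:main} holds because $P_\Mcal$ is nonexpansive and fixes
every point of $\Scal$. The second follows from \eqref{eq:EB}, because
$z^k\in\Bbar$ and $\dist(z^k,\Mcal)=\NormTwo{d^k}\le\bar rq^k$ by
Theorem~\ref{thm:radii}(i).
\end{proof}

This completes the proof of the result of \cite{BBSS}. Indeed, \eqref{eq:main}
implies (a) because $\Scal$ is compact. Since $q\le\rho$,
Theorem~\ref{thm:radii}(i) implies (b), and \eqref{eq:main} with
$\Scal=\{x^*\}$ implies (c).

We now go beyond that result and drop the uniqueness assumption. Applied to pairs
of points, Lemma~\ref{lem:vertex} gives one error bound for all parallel slices
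of all $\ell_1$-balls. This is an instance of the Lipschitz property of
polyhedra due to Walkup and Wets~\cite{WW}. We combine it with a standard
Fej\'er estimate (see \cite{BB}): the limit of MAP is at most twice as far from
the starting point as any fixed point is.

\begin{theorem}[Convergence without uniqueness]\label{thm:full}
There is a constant $C$, depending only on $A$, such that
\begin{equation}\label{eq:steps}
  \NormTwo{x^{k+1}-x^k}\le\NormTwo{z^{k+1}-z^k}\le C(r_{k+1}-r_k)
  \qquad\text{for all }k\ge0.
\end{equation}
Consequently, both sequences converge to the same point $\hat x\in\Scal$, and
\[
  \NormTwo{x^k-\hat x}\le\NormTwo{z^k-\hat x}\le C\bar rq^k
  \qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $(\ker A)^\perp$, so that
$z-P_\Mcal(z)=\Pi(z-\bar x)$ for all $z$. Let $U\coloneqq\Bcal_1(0,1)$, and define
on the polytope $U\times U$
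\[
  F(z,y)\coloneqq\Pi(z-y),\qquad
  g(z,y)\coloneqq\min\{\NormTwo{z-w}\mid w\in U,\ \Pi w=\Pi y\}.
\]
The minimum is over a compact set containing $y$. The function $g$ is convex,
since a convex combination of minimizers for two pairs is admissible for the
same combination of the pairs. If $F(z,y)=0$, then $w=z$ is admissible and
$g(z,y)=0$. Lemma~\ref{lem:vertex} therefore gives $g\le\kappa\NormTwo{F}$, with
$\kappa$ depending only on $A$.

Note that $r_{k+1}\ge r_1=\dist(0,\Mcal)>0$. Applying the bound to
$(z^k,z^{k+1})/r_{k+1}\in U\times U$ and scaling back, we find
$w\in\Bcal^{k+1}$ with $\Pi w=\Pi z^{k+1}$ and
\[
  \NormTwo{z^k-w}\le\kappa\NormTwo{\Pi(z^k-z^{k+1})}
  =\kappa\NormTwo{d^k-d^{k+1}}\le2\kappa\NormTwo{d^k},
\]
where the last step uses Theorem~\ref{thm:radii}(ii). Since
$\Pi w=\Pi z^{k+1}$, we have
$\dist(w,\Mcal)=\dist(z^{k+1},\Mcal)=\dist(\Bcal^{k+1},\Mcal)$. By
Proposition~\ref{prop:MAP}, $w$ is a fixed point of the nonexpansive map
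$P_{\Bcal^{k+1}}P_\Mcal$. Iterating this map from $z^k$ and passing to the limit
gives $\NormTwo{z^{k+1}-w}\le\NormTwo{z^k-w}$. Hence
\[
  \NormTwo{z^{k+1}-z^k}\le2\NormTwo{z^k-w}\le4\kappa\NormTwo{d^k}
  =4\kappa(r_{k+1}-r_k).
\]
Put $C=4\kappa$. These bounds telescope, so $z^k$ converges to a point $\hat x$
with $\NormTwo{z^k-\hat x}\le C(\bar r-r_k)\le C\bar rq^k$. By \eqref{eq:main},
$\hat x\in\Scal$. The inequalities for $x^k$ follow because $P_\Mcal$ is
nonexpansive and fixes $\hat x$.
\end{proof}

By \eqref{eq:steps}, every $s\in\Scal$ satisfies
$\NormTwo{x^{k+1}-s}\le\NormTwo{x^k-s}+C(r_{k+1}-r_k)$, and the error terms sum to
$C\bar r$. Thus $(x^k)_{k\in\NN}$ is quasi-Fej\'er monotone with respect to
$\Scal$ in the sense of Combettes~\cite{Combettes}, which is the form in which
the conjecture is stated in \cite{BBSS}.

We close the section by showing that $q$ is the best rate depending on $n$ alone.

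\begin{example}
Let $n\ge2$, $0<t\le1$, $a=(1,t,\ldots,t)^\top$, $A=a^\top$ and $b=1$, and let
$e_i$ denote the coordinate vectors. The maximum of $a^\top z$ over
$\Bcal_1(0,r)$ is $r$. It is attained at $re_1$, and only there if $t<1$. Hence
$\bar r=1$ and $\NormTwo{d^k}=(1-r_k)/\NormTwo{a}$, so that
\[
  \bar r-r_k=\bigl(1-1/\NormTwo{a}\bigr)^k .
\]
For $t=1$ this is exactly $\bar rq^k$. For $t<1$ the unique solution is $e_1$ and
$z^k=r_ke_1$, so $\NormTwo{z^k-e_1}=(1-1/\NormTwo{a})^k$, and this rate increases
to $q$ as $t\uparrow1$. On the other hand, for $t<1$, taking $z=e_2$ in
\eqref{eq:EB} gives $\omega\le1-t$. The rate $\rho$ therefore tends to $1$ on
these problems.
\end{example}

\section{Concluding remarks}\label{sec:concluding}

The chain \eqref{eq:chain} expresses that the $\ell_1$-distance between $\Bcal^k$
and $\Mcal$ is exactly $\bar r-r_k$. BP-MAP measures this gap in the Euclidean
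norm, so each step closes at least a fraction $1/\sqrt n$ of it, whatever $A$ and
$b$ are. Polyhedrality enters only through the constants in the bounds on the
iterates. Theorems~\ref{thm:radii} and~\ref{thm:main} hold for any inner method
that achieves \eqref{eq:BAP}, whereas Theorem~\ref{thm:full} uses that MAP is
started at $z^k$. As in \cite{BBSS}, all rates count outer iterations with exact
inner limits, and they do not bound the number of inner projections.

\begin{thebibliography}{10}

\bibitem{BB}
H.~H. Bauschke and J.~M. Borwein,
\emph{On projection algorithms for solving convex feasibility problems},
SIAM Rev., 38 (1996), pp.~367--426.

\bibitem{BBSS}
R.~Behling, Y.~Bello-Cruz, L.-R. Santos, and P.~J.~S. Silva,
\emph{Basis pursuit by inconsistent alternating projections},
arXiv:2508.15026, 2025.

\bibitem{BF}
E.~van den Berg and M.~P. Friedlander,
\emph{Probing the Pareto frontier for basis pursuit solutions},
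SIAM J. Sci. Comput., 31 (2008), pp.~890--912.

\bibitem{CDS}
S.~S. Chen, D.~L. Donoho, and M.~A. Saunders,
\emph{Atomic decomposition by basis pursuit},
SIAM Rev., 43 (2001), pp.~129--159.

\bibitem{CG}
W.~Cheney and A.~A. Goldstein,
\emph{Proximity maps for convex sets},
Proc. Amer. Math. Soc., 10 (1959), pp.~448--450.

\bibitem{Combettes}
P.~L. Combettes,
\emph{Quasi-Fej\'erian analysis of some optimization algorithms},
in Inherently Parallel Algorithms in Feasibility and Optimization and Their
Applications, Stud. Comput. Math. 8, Elsevier, 2001, pp.~115--152.

\bibitem{Hoffman}
A.~J. Hoffman,
\emph{On approximate solutions of systems of linear inequalities},
J. Res. Nat. Bur. Standards, 49 (1952), pp.~263--265.

\bibitem{LSMN}
Q.~Lin, N.~Soheili, R.~Ma, and S.~Nadarajah,
\emph{An adaptive parameter-free and projection-free restarting level set method
for constrained convex optimization under the error bound condition},
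J. Mach. Learn. Res., 26 (2025), pp.~1--45; arXiv:2010.15267.

\bibitem{Morrison}
D.~D. Morrison,
\emph{Optimization by least squares},
SIAM J. Numer. Anal., 5 (1968), pp.~83--88.

\bibitem{WW}
D.~W. Walkup and R.~J.-B. Wets,
\emph{A Lipschitzian characterization of convex polyhedra},
Proc. Amer. Math. Soc., 23 (1969), pp.~167--173.

\end{thebibliography}

\end{document}
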